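# EGGROLL, Overturned: Sharp Thresholds for the Mean Field of Low-Rank Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

EGGROLL (Sarkar et al., 2026) runs evolution strategies with rank-$r$ Gaussian products in place of dense Gaussian perturbations. Kaya and Hashemi (2026) identified its mean update as a resolvent applied to the smoothed gradient. They showed by $2\times2$ examples that this field can be nonconservative and, at rank one, can repel from a local optimum. We determine the worst-case size of these effects for every matrix shape, rank, and radius. For $m\times n$ matrices with $2\le m\le n$, put $\delta=\sqrt{m\min(n,r)}/r$. The departure from the smoothed gradient and the asymmetry of the Jacobian are both of exact order $\delta$. The global maximum of a strongly concave objective can be repelling once the condition number exceeds $1+\Theta(\delta^{-1}+\delta^{-2})$, and the mean dynamics contract globally below a threshold of the same order. When $r=o(m)$, both thresholds equal $1+(2+o(1))\sqrt{r/m+r/n}$. At rank one and width $4096$, the critical condition number lies between $1.0451$ and $1.0452$. Finally, a single objective destabilizes every linear rank-$r$ estimator that is exact on quadratics. Among such estimators, EGGROLL has an asymptotically optimal threshold on wide square matrices.

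## 1 Introduction

Evolution strategies (ES) estimate an ascent direction from the fitness of randomly perturbed parameters (Salimans et al., 2017; Nesterov and Spokoiny, 2017). With dense Gaussian perturbations, the expected update is the gradient of a smoothed objective. Smoothing preserves strong concavity, so this update is stable on every strongly concave problem, however ill-conditioned. Dense perturbations are expensive for large networks, and EGGROLL (Sarkar et al., 2026) replaces them by
$$
E_r=\frac1{\sqrt r}AB^\top,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},
\tag{1}
$$
where all entries of $A$ and $B$ are independent standard Gaussians.

Kaya and Hashemi (2026) showed that this substitution changes the expected update. Their main theorem expresses the mean field as a resolvent applied to the smoothed gradient. The field is exact on quadratics but need not be conservative, and they construct a nonconcave sum of cosines on $2\times2$ matrices whose local maximum repels rank-one EGGROLL. They also show that the relative sampling cost of low rank vanishes as the matrix widens. These results leave three questions open: *(i) how far can the resolvent move the gradient at a given rank and width, (ii) how close to quadratic must an objective be for stability to survive, and (iii) would another low-rank estimator do better?*

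One parameter answers the first two questions. For $m\le n$, it is
$$
\delta=\frac{\sqrt{m\min(n,r)}}{r}.
\tag{2}
$$
At the ranks used in practice, $\delta=\sqrt{m/r}$ is large. Width therefore has opposite effects on sampling and on the mean field: it reduces the relative excess variance while increasing the worst-case bias. Changing the Hessian of $-\frac12\|W\|_F^2$ by a relative amount of order $\sqrt{r/m}$ can reverse stability, and no change of smaller order can. For wide square matrices, the answer to the third question is negative, because the obstruction comes from the set of low-rank matrices and does not depend on the law placed on it.

**Our contributions are the following.**

- We evaluate the resolvent in closed form as a Wishart-weighted average of gradients, and derive explicit field-error bounds at every rank.
- We prove matching upper and lower bounds on the score mismatch, the nonconservativity, and the critical condition number, for all shapes and ranks. In the low-rank regime, we find the exact leading constants of the mismatch and the critical condition number.
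- We prove an instability theorem for all linear rank-$r$ estimators that are exact on quadratics, and show that the instability survives score standardization.

**Related work.** Sarkar et al. (2026) prove consistency at vanishing radius and an $O(1/r)$ approach to dense ES. The closest work is Kaya and Hashemi (2026), whose setting and notation we adopt. Table 1 compares their results with ours. Our upper bounds use Stein kernels (Ledoux et al., 2015; Courtade et al., 2019), and our lower bounds use the extension theorem of Wells (1973). Appendix A discusses the origins of these tools.

*Table 1: Results on the finite-rank mean field.*

| Question | Kaya and Hashemi (2026) | This paper |
|---|---|---|
| Pointwise formula | Under a third Fourier moment (Theorem 2.2) | For $C^1$ objectives with polynomially growing gradient |
| Score mismatch | $L^2$ upper bound using three derivatives (Corollary 2.3) | Uniform norm $\Theta(\delta)$ using one derivative |
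| Nonconservativity | Occurs at every finite rank (Theorem 3.1) | Has size $\Theta(\delta)$ |
| Instability | One nonconcave example, $m=n=2$, $r=1$ (Proposition 3.2) | Sharp threshold for strongly concave objectives, all $m,n,r$ |

## 2 The resolvent in weight space

We first look for a form of the mean field that can be estimated pointwise. Transposing if necessary, we assume $2\le m\le n$. Unmarked norms and inner products are Frobenius or Euclidean, and $\operatorname{Lip}$ denotes the corresponding Lipschitz constant. For a fitness $f:\mathbb R^{m\times n}\to\mathbb R$ and a radius $\sigma>0$, the smoothed objective and the mean field are
$$
F_{r,\sigma}(W)=\mathbb E[f(W+\sigma E_r)],\qquad g^f_{r,\sigma}(W)=\frac1\sigma\mathbb E[E_rf(W+\sigma E_r)].
\tag{3}
$$
The index $r=\infty$ refers to a dense standard Gaussian matrix. The resolvent theorem of Kaya and Hashemi (2026, Theorem 2.2) states that, as tempered distributions,
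$$
g^f_{r,\sigma}=\Big(I+\frac{\sigma^2}{r}\mathcal L\Big)^{-1}\nabla F_{r,\sigma},
\tag{4}
$$
where $\mathcal L$ multiplies the Fourier coefficient at frequency $T$ by $TT^\top$. A multiplier gives $L^2$ estimates directly, whereas stability is decided at a single point. To state a pointwise version, define
$$
\bar\delta^{\,2}=\min\left\{\frac{(m+1)(n+1)}{r(m+n+2)},\ \frac{(m+1)\min(n,r)}{r^2}\right\}\le\frac32\delta^2.
\tag{5}
$$

**Theorem 2.1 (Wishart form of the resolvent).** *Let $S=AA^\top/r$ and $S'=BB^\top/r$. If $f\in C^1$ and $\nabla f$ grows at most polynomially, then at every $W$,*
$$
g^f_{r,\sigma}(W)=\mathbb E[S\,\nabla f(W+\sigma E_r)]=\mathbb E[\nabla f(W+\sigma E_r)\,S'].
\tag{6}
$$
*Moreover, there is a random self-adjoint linear operator $\Xi$ on $\mathbb R^{m\times n}$, depending only on $(A,B)$, such that for all such $f$ and all matrices $W,U$,*
$$
g^f_{r,\sigma}(W)-\nabla F_{r,\sigma}(W)=\mathbb E[\Xi\,\nabla f(W+\sigma E_r)],\qquad \mathbb E\,\Xi=0,\qquad \mathbb E\|\Xi U\|^2=\bar\delta^{\,2}\|U\|^2.
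\tag{7}
$$

Appendix B.1 contains the proof. In expectation, EGGROLL preconditions each sampled gradient by a Wishart matrix. The preconditioner has mean $I$, so the entire mismatch comes from its correlation with the point where the gradient is taken. Bounding this correlation gives the following estimates.

**Corollary 2.2 (Field error at every rank).** *If $\operatorname{Lip}(\nabla f)\le L$, then at every $W$,*
$$
\begin{aligned}
\|g^f_{r,\sigma}-\nabla F_{r,\sigma}\|&\le L\sigma\sqrt{mn}\,\bar\delta,\\
\|g^f_{r,\sigma}-g^f_{\infty,\sigma}\|&\le 2L\sigma\sqrt{mn}\,\bar\delta,\\
\|g^f_{r,\sigma}-\nabla f\|&\le L\sigma\sqrt{mn(1+\bar\delta^{\,2})}.
\end{aligned}
\tag{8}
$$

The proof is in Appendix B.2. Under the same assumption, Kaya and Hashemi (2026, Lemma B.2) bound the last difference by a quantity of order $L\sigma(mn)^{3/2}$. At rank one and width $w$, (8) reduces $w^3$ to $w^{3/2}$. Since $\bar\delta\le\sqrt{(m+1)n}/r$, the second line gives the $1/r$ rate with an explicit constant from rank one onward. Their rank expansion needs no smoothness, but applies only beyond an unspecified rank.

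## 3 How much can finite rank change the dynamics?

We now ask whether the dependence on width in $\bar\delta$ is real. When $\nabla f$ is Lipschitz, differentiating (3) shows that the field is $C^1$, with Jacobian
$$
Dg^f_{r,\sigma}(W)V=\frac1\sigma\mathbb E\big[E_r\langle\nabla f(W+\sigma E_r),V\rangle\big].
\tag{9}
$$
We measure the effect of the resolvent by three worst-case quantities. The *mismatch* and the *curl* are
$$
\mathsf M=\sup_{\substack{f\in C^1\\ \operatorname{Lip}(f)\le1}}\sup_W\|g^f_{r,\sigma}(W)-\nabla F_{r,\sigma}(W)\|,\qquad
\mathsf C=\sup_{\operatorname{Lip}(\nabla f)\le1}\sup_W\|Dg^f_{r,\sigma}(W)-Dg^f_{r,\sigma}(W)^*\|_{\rm op}.
$$
For the third, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly concave functions with $L$-Lipschitz gradient, where $0<\mu\le L$. Call the maximizer $W_\star$ of such a function *repelling* if $g^f_{r,\sigma}(W_\star)=0$ and $Dg^f_{r,\sigma}(W_\star)$ has a positive real eigenvalue. The *critical condition number* is
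$$
\kappa^\star=\inf\{L/\mu:\ \text{some }f\in\mathcal F_{\mu,L}\text{ has a repelling maximizer}\}.
$$
Replacing $f$ by $f(\sigma\,\cdot)/\sigma$ or $f(\sigma\,\cdot)/\sigma^2$ shows that none of these quantities depends on $\sigma$. Dense Gaussian ES has $\mathsf M=\mathsf C=0$ and $\kappa^\star=\infty$. Our main result determines all three at finite rank. The symbol $\asymp$ denotes upper and lower bounds with universal positive constants.

**Theorem 3.1 (Sharp finite-rank thresholds).** *Let $2\le m\le n$, $r\ge1$, and $\sigma>0$.*

*(i) For all values of the parameters,*
$$
\mathsf M\asymp\delta,\qquad \mathsf C\asymp\delta,\qquad \kappa^\star-1\asymp\frac1\delta+\frac1{\delta^2}.
\tag{10}
$$

*(ii) Put $s=\sqrt{r/m+r/n}$. As $r/m\to0$, uniformly in $n\ge m$,*
$$
\mathsf M=\frac{1+o(1)}{s},\qquad \kappa^\star=1+(2+o(1))\,s.
\tag{11}
$$

*(iii) If $m=n=w>2r$, then*
$$
\frac{w-2r}{2r}\le\mathsf M^2\le\frac{w+1}{2r},\qquad
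\sqrt{\frac{2r}{w+2r+1}}\le\frac{\kappa^\star-1}{\kappa^\star+1}\le\sqrt{\frac{2r}{w}}.
\tag{12}
$$

*The bounds on $\kappa^\star$ remain valid if its definition is restricted to $C^\infty$ objectives.*

The proof is assembled in Appendix D. Part (i) contains three regimes. The margin $\kappa^\star-1$ is of order $\sqrt{r/m}$ for $r\le m$, of order $r/m$ for $m\le r\le n$, and of order $r^2/(mn)$ for $r\ge n$. In particular, no finite rank is stable on all strongly concave objectives.

Table 2 evaluates part (iii) at common transformer widths. The same bounds also give the rank needed for a prescribed condition number. At width $4096$ and condition number $2$, every rank up to $227$ admits a repelling maximum, while no rank from $257$ onward does.

*Table 2: Intervals containing $\kappa^\star$ for $w\times w$ matrices, from (12) with outward rounding.*

| Width $w$ | Rank 1 | Rank 8 |
|---|---|---|
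| 1024 | $[1.0923,\ 1.0925]$ | $[1.2830,\ 1.2858]$ |
| 2048 | $[1.0644,\ 1.0646]$ | $[1.1930,\ 1.1940]$ |
| 4096 | $[1.0451,\ 1.0452]$ | $[1.1330,\ 1.1334]$ |

All the lower bounds on $\kappa^\star$ come from a global statement.

**Proposition 3.2 (Global contraction below the threshold).** *Let $f\in\mathcal F_{\mu,L}$ and $\rho=(L-\mu)/(L+\mu)$. The mean update*
$$
W\longmapsto W+\frac{2}{L+\mu}\,g^f_{r,\sigma}(W)
$$
*is Lipschitz with constant $\rho\sqrt{1+\bar\delta^{\,2}}$. If this number is less than one, the field has a unique zero. Both the iteration and the flow $\dot W=g^f_{r,\sigma}(W)$ then converge to it exponentially from every starting point.*

The proof is in Appendix B.3. Gradient ascent with the same step contracts by $\rho$, so finite rank multiplies the classical bound by $\sqrt{1+\bar\delta^{\,2}}$. On either side of the threshold, Corollary 2.2 places every zero of the field within $(L/\mu)\sigma\sqrt{mn(1+\bar\delta^{\,2})}$ of the maximizer.

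The matching counterexamples come from a matrix completion effect. One coordinate of a dense Gaussian matrix is independent of the others, but one coordinate of $E_r$ can be partly reconstructed from them. If the fitness rewards the reconstruction, EGGROLL credits the coordinate itself, even when the fitness does not depend on it. We show that a $1$-Lipschitz reconstruction can have covariance of order $\delta$ with the coordinate it predicts. Used as an objective, the reconstruction produces the mismatch. Used as a partial derivative of an objective, it produces the curl and the instability.

## 4 The stability cost of any low-rank scheme

The resolvent arises because EGGROLL combines a product law with the dense Gaussian score. One might therefore hope to restore stability by changing the law or the score. To cover such changes, define a *rank-$r$ scheme* to be a field
$$
g^f(W)=\mathbb E[\Omega\,f(W+X)],
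$$
where $(X,\Omega)$ is a pair of random $m\times n$ matrices with $\operatorname{rank}X\le r$ and $\mathbb E[\|\Omega\|(1+\|X\|^2)]<\infty$, and where $g^f=\nabla f$ for every polynomial $f$ of degree at most two.

Formulas with several evaluations take this form after one evaluation is selected at random and reweighted. The definition includes EGGROLL at any radius, its variants with Rademacher or uniform factors, and coordinatewise central differences. It also includes the unstandardized LOO-ROLL estimator of Kaya and Hashemi (2026) and their extrapolation between two ranks not exceeding $r$.

**Theorem 4.1 (One objective destabilizes every scheme).** *Let $\sqrt{2r/m}<\rho<1$. There is an even function $f\in\mathcal F_{1-\rho,1+\rho}$, maximized at zero, such that for every rank-$r$ scheme, $g^f(0)=0$ and $Dg^f(0)$ has the eigenvalue*
$$
\rho\sqrt{\frac m{2r}}-1>0.
$$

The construction is in Appendix C.5. On every matrix of rank at most $r$, the objective has the same value and gradient as a quadratic saddle. Exactness on quadratics then forces each scheme to reproduce the unstable direction of that saddle. Comparison with (12) shows that, on square matrices, no rank-$r$ scheme can improve EGGROLL's critical value of $(\kappa-1)/(\kappa+1)$ by more than the factor $\sqrt{1+(2r+1)/w}$.

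The same objective works at all radii simultaneously, which is possible because it is not twice differentiable at the origin. It also remains unstable when a finite antithetic population is standardized. Write
$$
\widehat g(W)=\frac1N\sum_{j=1}^NE_r^{(j)}\,\frac{f(W+\sigma E_r^{(j)})-f(W-\sigma E_r^{(j)})}{2\sigma}.
$$

**Proposition 4.2 (Standardization does not restore stability).** *Take $f$ from Theorem 4.1. Let $\nu(W)>0$ be a random scalar, possibly depending on the population, that is continuous in $W$ and bounded above by a constant. For every $N\ge1$ and $\sigma>0$, the field $\mathbb E[\nu(W)\widehat g(W)]$ vanishes at zero, and its Jacobian there has a positive eigenvalue.*

This covers division by the population standard deviation of the scores plus a positive constant. The proof is in Appendix C.6.

## 5 Conclusion

We determined the worst-case effect of the finite-rank resolvent. The mismatch, the curl, and the critical condition number are all governed by $\delta$, and the low-rank stability threshold is $1+(2+o(1))\sqrt{r/m+r/n}$. On wide square matrices, other low-rank schemes cannot raise this threshold to leading order. Appendix E extends the order bounds to networks with several matrix blocks.

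These results concern expected updates on worst-case objectives. They do not show that language-model losses exhibit the instability, and the repulsion they establish is local. The universal constants in Theorem 3.1(i) are explicit but very loose. The exact constant for the curl remains open, as do the exact constants when $r$ is comparable to $m$ or larger.

## A Additional related work

Identity (6) is Gaussian integration by parts (Stein, 1981), applied conditionally on one factor. In the terminology of Ledoux et al. (2015), $\mathbb E[I+\Xi\mid E_r]$ is a Stein kernel for $E_r$. The interpolation in Appendix B.2 is the standard route from such a kernel to a Wasserstein bound. Gaunt (2017) treats scalar Gaussian products, and Mikulincer (2020) constructs Stein kernels for Wishart tensors. For dense Gaussian smoothing, the bias bound $L\sigma\sqrt{mn}$ is known (Berahas et al., 2022), and (8) recovers it as $r\to\infty$.

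Li and Woodruff (2021) show that $E_r$ is close to Gaussian in total variation when $r\gg mn$, and that this order is necessary for square matrices. Theorem 3.1 identifies a different transition: the mismatch and the curl vanish exactly when $r\gg\min(m,n)$.

The use of interpolation theorems to construct worst cases for optimization methods is central to Taylor et al. (2017). We apply this idea on the variety of low-rank matrices and on a hyperplane. The last inequality of Lemma C.6 is an instance of the comparison between nuclear and Frobenius norms familiar from low-rank recovery (Recht et al., 2010).

## B Proofs of the upper bounds

Throughout the appendices, $E=E_r$. Its law has identity covariance and is invariant under orthogonal multiplication on either side. We also use the standard equivalence
$$
f\in\mathcal F_{\mu,L}\iff u=f+\frac{L+\mu}{4}\|\cdot\|^2\ \text{ satisfies }\ \operatorname{Lip}(\nabla u)\le\frac{L-\mu}{2}.
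\tag{13}
$$
For smooth functions, both sides say $-LI\preceq\nabla^2f\preceq-\mu I$. The general case follows by mollification.

### B.1 Proof of Theorem 2.1

Condition on $A$ and integrate by parts in $B_{jp}$:
$$
\mathbb E[B_{jp}f(W+\sigma E)\mid A]=\frac{\sigma}{\sqrt r}\sum_{k=1}^mA_{kp}\,\mathbb E[\partial_{kj}f(W+\sigma E)\mid A].
$$
Multiplying by $A_{ip}/(\sigma\sqrt r)$, summing over $p$, and averaging gives the first identity in (6). Exchanging the roles of the factors gives the second. Polynomial growth justifies these operations, as well as the formula $\nabla F_{r,\sigma}(W)=\mathbb E[\nabla f(W+\sigma E)]$.

We construct two operators, one for each term in (5). For $a\sim\mathcal N(0,I_m)$, we have $\mathbb E[\|a\|^2aa^\top]=(m+2)I_m$, and hence
$$
\mathbb E[(aa^\top-I_m)^2]=(m+1)I_m.
\tag{14}
$$

For the first operator, put $\theta=(n+1)/(m+n+2)$ and
$$
\Xi_1U=\theta(S-I_m)U+(1-\theta)U(S'-I_n).
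$$
This operator is self-adjoint and centered, and (6) gives the first identity in (7). Its two summands are independent and centered. By (14) and its analogue in dimension $n$,
$$
\mathbb E\|\Xi_1U\|^2=\frac{\theta^2(m+1)+(1-\theta)^2(n+1)}{r}\|U\|^2=\frac{(m+1)(n+1)}{r(m+n+2)}\|U\|^2.
$$

For the second operator, let $P$ be the orthogonal projection of $\mathbb R^r$ onto the row space of $B$. Its rank is $k=\min(n,r)$ almost surely. Given $B$, the matrices $AP$ and $A(I-P)$ are independent, and $E=APB^\top/\sqrt r$ depends only on the first. Therefore
$$
\mathbb E[S\mid B,AP]=\frac{APA^\top+(r-k)I_m}{r}.
$$
Substituting into (6) proves the first identity in (7) for the self-adjoint operator
$$
\Xi_2U=\frac1r(APA^\top-kI_m)U.
$$
Given $B$, the matrix $APA^\top$ is a sum of $k$ independent copies of $aa^\top$. Thus $\mathbb E\,\Xi_2=0$, and (14) gives $\mathbb E\|\Xi_2U\|^2=k(m+1)\|U\|^2/r^2$. Take $\Xi$ to be the operator with the smaller constant. ∎

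### B.2 Proof of Corollary 2.2

Fix a unit matrix $U$ and put $\Delta=\nabla f(W+\sigma E)-\nabla f(W)$, so that $\mathbb E\|\Delta\|^2\le L^2\sigma^2mn$. Because $\Xi$ is centered,
$$
\langle U,g^f_{r,\sigma}-\nabla F_{r,\sigma}\rangle=\mathbb E\langle\Xi U,\Delta\rangle,\qquad
\langle U,g^f_{r,\sigma}-\nabla f\rangle=\mathbb E\langle U+\Xi U,\Delta\rangle,
$$
and $\mathbb E\|U+\Xi U\|^2=1+\bar\delta^{\,2}$. Cauchy–Schwarz proves the first and third bounds.

For the second, let $\varphi$ be smooth with bounded first and second derivatives. Take $E_\infty$ independent of $(A,B)$, and put $X_\vartheta=E\cos\vartheta+E_\infty\sin\vartheta$. Let $e_k$ run over the $mn$ coordinate matrices. Conditionally on the other summand, Theorem 2.1 at radius one and Gaussian integration by parts give
$$
\begin{aligned}
\mathbb E[\langle e_k,E\rangle\,\partial_k\varphi(X_\vartheta)]&=\cos\vartheta\;\mathbb E\langle e_k+\Xi e_k,\nabla\partial_k\varphi(X_\vartheta)\rangle,\\
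\mathbb E[\langle e_k,E_\infty\rangle\,\partial_k\varphi(X_\vartheta)]&=\sin\vartheta\;\mathbb E[\partial_k^2\varphi(X_\vartheta)].
\end{aligned}
$$
The Laplacian terms cancel when we differentiate in $\vartheta$. One more integration by parts in $E_\infty$ yields
$$
\frac{d}{d\vartheta}\mathbb E\varphi(X_\vartheta)=-\sin\vartheta\cos\vartheta\sum_k\mathbb E\langle\Xi e_k,\nabla\partial_k\varphi(X_\vartheta)\rangle=-\cos\vartheta\;\mathbb E\langle\Xi E_\infty,\nabla\varphi(X_\vartheta)\rangle.
$$
Since $\mathbb E\|\Xi E_\infty\|^2=mn\bar\delta^{\,2}$, integration over $[0,\pi/2]$ gives
$$
|\mathbb E\varphi(E)-\mathbb E\varphi(E_\infty)|\le\sqrt{mn}\,\bar\delta\operatorname{Lip}(\varphi).
$$
Mollification extends this to every Lipschitz $\varphi$. The choice $\varphi(X)=\langle U,\nabla f(W+\sigma X)\rangle$ shows that $\|\nabla F_{r,\sigma}-\nabla F_{\infty,\sigma}\|\le L\sigma\sqrt{mn}\,\bar\delta$. Add the first bound and use $g^f_{\infty,\sigma}=\nabla F_{\infty,\sigma}$. ∎

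### B.3 Proof of Proposition 3.2

Take $u$ as in (13). By symmetry and identity covariance, the mean field of $\|W\|^2$ is $2W$. The mean update is therefore $\mathcal T=\frac{2}{L+\mu}g^u_{r,\sigma}$. For a unit matrix $U$, Theorem 2.1 gives
$$
\begin{aligned}
\langle U,g^u_{r,\sigma}(W)-g^u_{r,\sigma}(W')\rangle&=\mathbb E\langle U+\Xi U,\nabla u(W+\sigma E)-\nabla u(W'+\sigma E)\rangle\\
&\le\sqrt{1+\bar\delta^{\,2}}\;\frac{L-\mu}{2}\,\|W-W'\|.
\end{aligned}
$$
Hence $\operatorname{Lip}(\mathcal T)\le\chi:=\rho\sqrt{1+\bar\delta^{\,2}}$. If $\chi<1$, Banach's theorem gives a unique fixed point $W^\circ$ and geometric convergence of the iteration. Along the flow $\dot W=\frac{L+\mu}{2}(\mathcal T(W)-W)$, the time derivative of $\|W-W^\circ\|^2$ is at most $-(L+\mu)(1-\chi)\|W-W^\circ\|^2$. ∎

## C Constructions for the lower bounds

Except in Appendices C.5 and C.6, we now set $\sigma=1$ and write $g^f=g^f_{r,1}$. For $1\le k\le m$, let $U_k$ be the unit matrix with upper-left block $I_k/\sqrt k$ and all other entries zero. Thus $U_1=e_{11}$.

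### C.1 Extension and symmetrization

We use the following theorem of Wells (1973), in the form proved by Azagra et al. (2018, Theorem 3.4). Let $\mathcal K$ be a subset of a Hilbert space, let $\Lambda>0$, and suppose that a scalar function $u_0$ and a vector field $G$ on $\mathcal K$ satisfy
$$
u_0(y)\le u_0(x)+\frac12\langle G(x)+G(y),y-x\rangle+\frac\Lambda4\|x-y\|^2-\frac1{4\Lambda}\|G(x)-G(y)\|^2
$$
for all $x,y\in\mathcal K$. Then there is a $C^1$ function $u$ on the whole space with $\operatorname{Lip}(\nabla u)\le\Lambda$, such that $u=u_0$ and $\nabla u=G$ on $\mathcal K$. We need only the following immediate special case.

**Lemma C.1 (Extension of trapezoidal data).** *Such an extension exists whenever $G$ is $\Lambda$-Lipschitz on $\mathcal K$ and*
$$
u_0(y)-u_0(x)=\tfrac12\langle G(x)+G(y),y-x\rangle\qquad\text{for all }x,y\in\mathcal K.
$$

Our first application prescribes one partial derivative.

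**Lemma C.2 (Prescribing a normal derivative).** *Let $q$ be $1$-Lipschitz on a Euclidean space $H$. There is a function $u$ on $\mathbb R\times H$ with $\operatorname{Lip}(\nabla u)\le1$ and $|\partial_1u(t,Z)-q(Z)|\le|t|$.*

*Proof.* Apply Lemma C.1 on $\{0\}\times H$ with $u_0=0$ and $G(0,Z)=(q(Z),0)$. The field $G$ is $1$-Lipschitz and orthogonal to every chord of this hyperplane. The extension satisfies $\partial_1u(0,Z)=q(Z)$, and $\partial_1u$ is $1$-Lipschitz. ∎

The Jacobian of the field need not be symmetric, so a positive value of its quadratic form does not by itself give a positive eigenvalue. Averaging over symmetries closes this gap.

**Lemma C.3 (From a quadratic form to an eigenvalue).** *If $f\in\mathcal F_{\mu,L}$ and $\langle U_k,Dg^f(0)U_k\rangle>0$ for some $k$, then some $C^\infty$ function in $\mathcal F_{\mu,L}$ has a repelling maximizer.*

*Proof.* Mollification preserves $\mathcal F_{\mu,L}$ and changes $\nabla f$ uniformly by as little as desired. By (9), we may therefore assume $f\in C^\infty$. Let $\Gamma$ be the compact group of isometries
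$$
W\longmapsto\pm\operatorname{diag}(O,O_1)\,W\operatorname{diag}(O,O_2)^\top,
$$
where $O,O_1,O_2$ are orthogonal of sizes $k$, $m-k$, and $n-k$. Every $\mathcal R\in\Gamma$ preserves the law of $E$ and maps $U_k$ to $\pm U_k$. In particular, $g^{f\circ\mathcal R}(W)=\mathcal R^{-1}g^f(\mathcal RW)$.

The Haar average $\bar f=\int_\Gamma f\circ\mathcal R\,d\mathcal R$ is smooth, even, and in $\mathcal F_{\mu,L}$. Its maximizer is therefore zero, and $g^{\bar f}(0)=0$. The Jacobian
$$
\mathcal J=Dg^{\bar f}(0)=\int_\Gamma\mathcal R^{-1}Dg^f(0)\,\mathcal R\,d\mathcal R
$$
commutes with $\Gamma$ and satisfies $\langle U_k,\mathcal JU_k\rangle=\langle U_k,Dg^f(0)U_k\rangle>0$.

The maps with the plus sign fix $U_k$, so they also fix $\mathcal JU_k$. Taking $O_1=-I$ and then $O_2=-I$, with the other factors equal to the identity, shows that $\mathcal JU_k$ vanishes outside its upper-left block. That block commutes with every orthogonal $O$ and is therefore scalar. Thus $U_k$ is an eigenvector of $\mathcal J$ with a positive eigenvalue. ∎

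### C.2 From prediction to instability

For a unit matrix $U$, decompose each matrix as $X=tU+Z$, with $t=\langle U,X\rangle$ and $Z\in U^\perp$. A *predictor of gain $\gamma$ for $U$* is a $1$-Lipschitz function $q:U^\perp\to\mathbb R$ such that
$$
\mathbb E[t\,q(Z)]\ge\gamma\qquad\text{when }X=E.
$$

**Lemma C.4 (Consequences of a predictor).** *Suppose some $U_k$ has a predictor of gain $\gamma>0$. Then $\mathsf M\ge\gamma$, and*
$$
\kappa^\star\le\frac{\gamma}{\gamma-2}\quad\text{if }\gamma>2,\qquad\kappa^\star\le\frac{27}{\gamma^2}\quad\text{if }\gamma\le3.
$$
*In all cases, $\kappa^\star-1\le6/\gamma+27/\gamma^2$.*

*Proof.* Mollify $q$ within $U_k^\perp$ to obtain a smooth $1$-Lipschitz function $\tilde q$ arbitrarily close to $q$ in the uniform norm. Put $f(tU_k+Z)=\tilde q(Z)$. Then $\langle U_k,\nabla F_{r,1}\rangle=0$, whereas $\langle U_k,g^f(0)\rangle=\mathbb E[t\,\tilde q(Z)]$. Letting $\tilde q\to q$ proves $\mathsf M\ge\gamma$.

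Next take $u$ from Lemma C.2. For $c>1$ and $0<\varepsilon\le1$, define
$$
f(tU_k+Z)=u(\varepsilon t,Z)-\frac c2\big(\varepsilon^2t^2+\|Z\|^2\big).
$$
By (13), the function $u-\frac c2\|\cdot\|^2$ lies in $\mathcal F_{c-1,c+1}$. We have composed it with a linear map whose singular values are $\varepsilon$ and $1$, so $f\in\mathcal F_{(c-1)\varepsilon^2,\,c+1}$. Using (9), Lemma C.2, and $\mathbb E t^2=1$,
$$
\langle U_k,Dg^f(0)U_k\rangle=\varepsilon\,\mathbb E[t\,\partial_1u(\varepsilon t,Z)]-c\varepsilon^2\ge\varepsilon\gamma-(c+1)\varepsilon^2.
$$
Lemma C.3 now gives
$$
\kappa^\star\le\frac{c+1}{(c-1)\varepsilon^2}\qquad\text{whenever }(c+1)\varepsilon<\gamma.
$$
For $\gamma>2$, take $\varepsilon=1$ and let $c\uparrow\gamma-1$. For $\gamma\le3$, take $c=2$ and let $\varepsilon\uparrow\gamma/3$. The last claim follows because $2/(\gamma-2)\le6/\gamma$ when $\gamma\ge3$. ∎

### C.3 A predictor for every shape and rank

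Let $\alpha^\top$ and $\beta^\top$ be the first rows of $A$ and $B$, and let $A'$ and $B'$ contain the remaining rows. Then
$$
E=\begin{pmatrix}t&y^\top\\x&Y\end{pmatrix},\qquad t=\frac{\alpha^\top\beta}{\sqrt r},\quad x=\frac{A'\beta}{\sqrt r},\quad y=\frac{B'\alpha}{\sqrt r},\quad Y=\frac{A'B'^\top}{\sqrt r}.
\tag{15}
$$
We index $x,y,Y$ by $2\le i\le m$ and $2\le j\le n$. The cubic $x^\top Yy$ is positively correlated with $t$, but it is not Lipschitz. We truncate it in a way that keeps every contribution to the correlation nonnegative.

**Lemma C.5 (A truncated cubic predictor).** *The matrix $e_{11}$ has a predictor of gain $c_0\delta$, where $c_0=1/(102R^2)$ and $R=120$.*

*Proof.* Choose a smooth odd function $\phi$ with $0\le\phi'\le1$, such that $\phi'=1$ on $[-R,R]$ and $\phi'=0$ outside $[-2R,2R]$. Then $|\phi(z)|\le\min(|z|,2R)$. Apply $\phi$ to vectors entrywise, and define
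$$
\lambda=\sqrt{n\Big(1+\frac nr\Big)},\qquad\widetilde Y=\frac{Y}{\max(R\lambda,\|Y\|_{\rm op})},\qquad q_0(x,y,Y)=\phi(x)^\top\phi\big(\widetilde Y\phi(y)\big).
$$

*The Lipschitz constant.* We have $\|\widetilde Y\|_{\rm op}\le1$. If $Y_1,Y_2$ have denominators $d_1,d_2$ in the definition above, then
$$
\widetilde Y_1-\widetilde Y_2=\frac{Y_1-Y_2+(d_2-d_1)\widetilde Y_2}{d_1},\qquad\text{so}\qquad\|\widetilde Y_1-\widetilde Y_2\|_{\rm op}\le\frac{2\|Y_1-Y_2\|}{R\lambda}.
$$
Both vectors in the inner product defining $q_0$ have norm at most $2R\sqrt m$. Thus $q_0$ is $2R\sqrt m$-Lipschitz in each of $x$ and $y$. In $Y$, its Lipschitz constant is at most
$$
2R\sqrt m\cdot\frac{2}{R\lambda}\cdot2R\sqrt n\le8R\sqrt m.
$$
Consequently, $\operatorname{Lip}(q_0)\le\sqrt{72}\,R\sqrt m\le9R\sqrt m$.

*The correlation.* Given $A'$ and $B'$, the function $q_0$ is smooth in $(\alpha,\beta)$ with bounded derivatives. Integrating by parts in $\alpha_p$ and $\beta_p$, and summing over $p$, gives
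$$
\mathbb E[t\,q_0]=\frac1r\sum_{i,j}\mathbb E\big[Y_{ij}\,\partial_{x_i}\partial_{y_j}q_0\big]
=\frac1r\sum_{i,j}\mathbb E\Big[Y_{ij}\widetilde Y_{ij}\,\phi'(x_i)\,\phi'(y_j)\,\phi'\big((\widetilde Y\phi(y))_i\big)\Big].
$$
Each integrand is nonnegative. It equals $Y_{ij}^2/(R\lambda)$ on the event
$$
\mathcal E_{ij}=\big\{|x_i|\le R,\ \ |y_j|\le R,\ \ \|Y\|_{\rm op}\le R\lambda,\ \ |(Y\phi(y))_i|\le R^2\lambda\big\}.
$$
Therefore
$$
\mathbb E[t\,q_0]\ge\frac{1}{rR\lambda}\sum_{i,j}\mathbb E[Y_{ij}^2\mathbf 1_{\mathcal E_{ij}}].
\tag{16}
$$

*The probability of truncation.* Given $A$, the columns of $E$ are independent with law $\mathcal N(0,S)$. In particular, $Y$ has the law of $(A'A'^\top/r)^{1/2}$ times an independent standard Gaussian $(m-1)\times(n-1)$ matrix. A standard Gaussian $p_1\times p_2$ matrix has expected operator norm at most $\sqrt{p_1}+\sqrt{p_2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence
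$$
\mathbb E\|Y\|_{\rm op}\le\big(1+\sqrt{m/r}\big)\big(\sqrt m+\sqrt n\big)\le2\sqrt2\,\lambda.
$$
For fixed $i$, the variables $Y_{ij}\phi(y_j)$ are conditionally independent across $j$ given $A$. Gaussian integration by parts and the Gaussian fourth-moment formula give
$$
\big|\mathbb E[Y_{ij}\phi(y_j)\mid A]\big|=|S_{1i}|\,\mathbb E[\phi'(y_j)\mid A]\le|S_{1i}|,\qquad
\mathbb E[Y_{ij}^2\phi(y_j)^2]\le\mathbb E[S_{11}S_{ii}+2S_{1i}^2].
$$
Since $\mathbb E[S_{11}S_{ii}]=1$ and $\mathbb E S_{1i}^2=1/r$,
$$
\mathbb E\big[(Y\phi(y))_i^2\big]\le(n-1)\Big(1+\frac2r\Big)+\frac{(n-1)(n-2)}{r}\le\lambda^2.
$$
Together with $\mathbb E x_i^2=\mathbb E y_j^2=1$, Markov's inequality yields
$$
\mathbb P(\mathcal E_{ij}^c)\le\frac{2}{R^2}+\frac{2\sqrt2}{R}+\frac1{R^4}<\frac1{36}.
$$

*The gain.* We have $\mathbb E Y_{ij}^2=1$ and $\mathbb E Y_{ij}^4=3(1+2/r)\le9$. By Cauchy–Schwarz, each expectation on the right of (16) is at least $1-\sqrt{9/36}=1/2$. There are $(m-1)(n-1)\ge mn/4$ terms. The $1$-Lipschitz function $q=q_0/(9R\sqrt m)$ therefore satisfies
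$$
\mathbb E[t\,q]\ge\frac{\sqrt m}{72R^2r}\cdot\frac n\lambda=\frac{\sqrt m}{72R^2r}\sqrt{\frac{nr}{n+r}}\ge\frac{\delta}{72\sqrt2\,R^2}\ge c_0\delta.\qquad∎
$$

### C.4 Nearly optimal predictors at low rank

To obtain exact constants, we predict the coordinate along $U=U_m$, which is a normalized trace. Let $\mathcal V_r$ be the set of matrices of rank at most $r$, and let $Q_X$ be the orthogonal projection of $\mathbb R^n$ onto the row space of $X$.

**Lemma C.6 (Chords of the low-rank variety).** *For $X,X'\in\mathcal V_r$,*
$$
\langle U,X-X'\rangle^2\le\Big(\frac rm+\|UQ_{X'}\|^2\Big)\|X-X'\|^2\le\frac{2r}{m}\|X-X'\|^2.
$$

*Proof.* Put $D=X-X'$, and let $P$ project onto the column space of $X$. Then $(I-P)D=-(I-P)X'=(I-P)DQ_{X'}$, so
$$
\langle U,D\rangle=\langle PU,PD\rangle+\langle UQ_{X'},(I-P)D\rangle.
$$
Apply Cauchy–Schwarz and $\|PD\|^2+\|(I-P)D\|^2=\|D\|^2$. Both $\|PU\|^2$ and $\|UQ_{X'}\|^2$ are at most $r\|U\|_{\rm op}^2=r/m$. ∎

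**Lemma C.7 (Predicting the trace).** *If $m>2r$, then $U$ has a predictor of gain $\sqrt{(m-2r)/(2r)}$. As $r/m\to0$, it has a predictor of gain $(1-o(1))/s$, uniformly in $n\ge m$.*

*Proof.* Suppose that every chord $D$ of a set $\mathcal K$ satisfies $\langle U,D\rangle^2\le h\|D\|^2$, where $0<h<1$. In the coordinates $X=tU+Z$, this says
$$
|t-t'|\le\ell\,\|Z-Z'\|\quad\text{on }\mathcal K,\qquad\ell=\sqrt{\frac{h}{1-h}}.
$$
Thus $t$ is an $\ell$-Lipschitz function of $Z$ on $\mathcal K$. A real-valued Lipschitz function extends with the same constant (McShane, 1934), so there is an $\ell$-Lipschitz $\psi$ on $U^\perp$ with $\psi(Z)=t$ on $\mathcal K$.

For the first claim, take $\mathcal K=\mathcal V_r$ and $h=2r/m$. The predictor $\psi/\ell$ has gain $\mathbb E t^2/\ell=1/\ell$.

For the second claim, note that $r/m\to0$ forces $m\to\infty$. Put $\eta=m^{-1/4}$ and
$$
\mathcal K=\{X\in\mathcal V_r:\ \|UQ_X\|^2\le(1+\eta)r/n\}.
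$$
Lemma C.6 allows $h=(1+\eta)s^2$, so $\ell=(1+o(1))s$.

The matrix $Q=Q_E$ projects onto a uniformly distributed $r$-dimensional subspace, and $\|UQ\|^2=m^{-1}\sum_{i\le m}Q_{ii}$. Each $Q_{ii}$ has law $\operatorname{Beta}(r/2,(n-r)/2)$, with mean $r/n$ and variance at most $2r/n^2$. The $n$ diagonal entries are exchangeable with constant sum, so their pairwise covariances are nonpositive. Chebyshev's inequality gives
$$
\mathbb P(E\notin\mathcal K)\le\frac{2}{\eta^2mr}\le\frac2{\sqrt m}.
$$

Let $\pi_b$ denote clipping to $[-b,b]$, with $b=m^{1/8}$, and take $q=(\pi_b\circ\psi)/\ell$. The variable $t=\langle U,E\rangle$ is a normalized sum of $mr$ independent Gaussian products, so $\mathbb E t^4=3+6/(mr)\le9$. Hence
$$
\ell\,\mathbb E[t\,q(Z)]\ge\mathbb E[t\,\pi_b(t)]-2b\,\mathbb E\big[|t|\mathbf 1_{E\notin\mathcal K}\big]\ge1-\frac9{b^2}-\frac{2\sqrt2\,b}{m^{1/4}}=1-o(1).\qquad∎
$$

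### C.5 Proof of Theorem 4.1

Put $a=\rho\sqrt{m/(2r)}>1$ and $U=U_m$. On $\mathcal V_r$, prescribe
$$
u_0(X)=\frac a2\langle U,X\rangle^2,\qquad G(X)=a\langle U,X\rangle U.
$$
These are the values and gradients of a quadratic, so they satisfy the trapezoidal identity in Lemma C.1. By Lemma C.6, $G$ is $\rho$-Lipschitz on $\mathcal V_r$. Let $u$ be an extension with $\operatorname{Lip}(\nabla u)\le\rho$. Since $\mathcal V_r=-\mathcal V_r$, the even part of $u$ is another such extension, and we may assume that $u$ is even.

Set $f=u-\frac12\|\cdot\|^2$. By (13), $f\in\mathcal F_{1-\rho,1+\rho}$, and evenness places its maximizer at zero. On $\mathcal V_r$, the value and gradient of $f$ agree with those of
$$
f_0(X)=\tfrac12\langle X,\mathcal HX\rangle,\qquad\mathcal HX=a\langle U,X\rangle U-X.
$$
For any rank-$r$ scheme, the moment assumption permits differentiation under the expectation. The quantities $g^f(0)=\mathbb E[\Omega f(X)]$ and $Dg^f(0)V=\mathbb E[\Omega\langle\nabla f(X),V\rangle]$ use only values and gradients on $\mathcal V_r$. Exactness on $f_0$ therefore gives
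$$
g^f(0)=g^{f_0}(0)=0,\qquad Dg^f(0)=Dg^{f_0}(0)=\mathcal H.
$$
Finally, $\mathcal HU=(a-1)U$. ∎

### C.6 Proof of Proposition 4.2

Since $f$ is even, $\widehat g(0)=0$ for every population. Since $\nabla f(X)=\mathcal HX$ on $\mathcal V_r$,
$$
D\widehat g(0)=\widehat{\mathcal C}\,\mathcal H,\qquad\text{where}\quad\widehat{\mathcal C}\,V=\frac1N\sum_jE_r^{(j)}\langle E_r^{(j)},V\rangle.
$$
By continuity of $\nu$, the product $\nu\widehat g$ is differentiable at zero with derivative $\nu(0)\widehat{\mathcal C}\mathcal H$. The map $\widehat g$ has Lipschitz constant at most $(1+\rho)N^{-1}\sum_j\|E_r^{(j)}\|^2$, which is integrable, and $\nu$ is bounded. Dominated convergence shows that the expected field has Jacobian $\mathcal C\mathcal H$ at zero, with $\mathcal C=\mathbb E[\nu(0)\widehat{\mathcal C}]$.

The operator $\widehat{\mathcal C}$ is positive semidefinite with mean $I$, and $\nu(0)>0$. Hence $\mathcal C$ is positive definite. The Jacobian is similar to $\mathcal C^{1/2}\mathcal H\mathcal C^{1/2}$, which has a positive eigenvalue by Sylvester's law of inertia. ∎

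## D Proof of Theorem 3.1

We again take $\sigma=1$.

### D.1 Bounds from the Wishart form

Testing (7) against a unit matrix and applying Cauchy–Schwarz gives $\mathsf M\le\bar\delta$.

If $\operatorname{Lip}(\nabla f)\le1$, the same argument applied to differences shows that $g^f-\nabla F_{r,1}$ is $\bar\delta$-Lipschitz. The Lipschitz field $\nabla F_{r,1}$ has a symmetric Jacobian almost everywhere. Therefore $\|Dg^f-(Dg^f)^*\|_{\rm op}\le2\bar\delta$ almost everywhere, and everywhere by continuity of $Dg^f$. Thus $\mathsf C\le2\bar\delta$.

At a repelling maximizer, the Jacobian of the mean update in Proposition 3.2 has an eigenvalue greater than one. This forces $\rho\sqrt{1+\bar\delta^{\,2}}>1$. Hence
$$
\frac{\kappa^\star-1}{\kappa^\star+1}\ge\frac1{\sqrt{1+\bar\delta^{\,2}}},\qquad\text{and so}\qquad
\kappa^\star-1\ge\frac{2\big(\sqrt{1+\bar\delta^{\,2}}+1\big)}{\bar\delta^{\,2}}\ge\frac2{\bar\delta}+\frac2{\bar\delta^{\,2}}.
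\tag{17}
$$

### D.2 The lower bound on the curl

Suppose first that $n\ge3$. The upper-left $\min(m,n-1)\times(n-1)$ block of $E$ is again a Gaussian product, and its parameter (2) is at least $2\delta/3$. Let $Z$ collect all entries except those in positions $(1,1)$ and $(1,n)$. Lemma C.5, applied to the block, provides a $1$-Lipschitz function $q$ of $Z$ with
$$
\mathbb E[E_{11}q(Z)]\ge\tfrac23c_0\delta.
$$
Take $u$ from Lemma C.2, put $\varepsilon=c_0/3$, and define $f(W)=u(\varepsilon W_{1n},Z(W))$. Then $\operatorname{Lip}(\nabla f)\le1$. The objective does not depend on $W_{11}$, so $Dg^f(0)e_{11}=0$. By (9),
$$
\mathsf C\ge\langle e_{11},Dg^f(0)e_{1n}\rangle=\varepsilon\,\mathbb E[E_{11}q(Z)]+\varepsilon\,\mathbb E[E_{11}\zeta],
\tag{18}
$$
where $\zeta=\partial_1u(\varepsilon E_{1n},Z)-q(Z)$ satisfies $\mathbb E\zeta^2\le\varepsilon^2$.

In the notation of (15), $\zeta$ is measurable with respect to the sigma-field $\mathcal G$ generated by $A',B',x,y$. Let $P_{A'}$ and $P_{B'}$ project $\mathbb R^r$ onto the row spaces of $A'$ and $B'$. Given $\mathcal G$, the vectors $\alpha$ and $\beta$ are independent, with means $P_{B'}\alpha$ and $P_{A'}\beta$. Thus $\mathbb E[E_{11}\mid\mathcal G]=\alpha^\top P_{B'}P_{A'}\beta/\sqrt r$. The two projections are independent and rotationally invariant in law, so
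$$
\mathbb E\big[\mathbb E[E_{11}\mid\mathcal G]^2\big]=\frac{\mathbb E\operatorname{tr}(P_{A'}P_{B'})}{r}=\frac{\min(m-1,r)\min(n-1,r)}{r^2}\le\delta^2.
$$
It follows that $|\mathbb E[E_{11}\zeta]|\le\varepsilon\delta$. Substitution into (18) gives
$$
\mathsf C\ge\tfrac23\varepsilon c_0\delta-\varepsilon^2\delta=\frac{c_0^2}{9}\,\delta.
$$

When $m=n=2$, the cosine example of Kaya and Hashemi (2026, Corollary B.1) already has the right order. For $T=\operatorname{diag}(1,2)$ and $f(W)=\frac15\cos\langle T,W\rangle$, we have $\operatorname{Lip}(\nabla f)=1$, and their formula reads
$$
g^f(W)=-\frac15\det\Big(I+\frac{TT^\top}{r}\Big)^{-r/2}\Big(I+\frac{TT^\top}{r}\Big)^{-1}T\,\sin\langle T,W\rangle.
$$
The determinant factor is at least $e^{-5/2}$. Comparing the two Jacobian entries that couple $e_{11}$ and $e_{22}$ at zero gives
$$
\mathsf C\ge\frac{e^{-5/2}}{5}\left(\frac{2}{1+1/r}-\frac{2}{1+4/r}\right)\ge\frac{3e^{-5/2}}{25\,r}\ge\frac{3e^{-5/2}}{50}\,\delta,
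$$
where the last step uses $\delta\le2/r$.

### D.3 Completion of the proof

For part (i), Appendix D.1 and $\bar\delta^{\,2}\le\frac32\delta^2$ give the upper bounds on $\mathsf M$ and $\mathsf C$ and the lower bound on $\kappa^\star-1$. Lemmas C.4 and C.5 give
$$
\mathsf M\ge c_0\delta,\qquad\kappa^\star-1\le\frac{6}{c_0\delta}+\frac{27}{c_0^2\delta^2}.
$$
Appendix D.2 supplies the lower bound on $\mathsf C$.

For part (ii), the first term in (5) gives
$$
\bar\delta\le\Big(\frac r{m+1}+\frac r{n+1}\Big)^{-1/2}\le\frac{\sqrt{1+1/m}}{s}.
$$
Thus $\mathsf M\le(1+o(1))/s$, and (17) gives $\kappa^\star-1\ge(2-o(1))s$. Conversely, Lemma C.7 provides a predictor of gain $\gamma=(1-o(1))/s\to\infty$. Lemma C.4 then gives $\mathsf M\ge\gamma$ and $\kappa^\star-1\le2/(\gamma-2)=(2+o(1))s$.

For part (iii), we have $\bar\delta^{\,2}\le(w+1)/(2r)$. Appendix D.1 gives the upper bound on $\mathsf M$ and the lower bound on $\kappa^\star$. The first claim of Lemma C.7, with Lemma C.4, gives the lower bound on $\mathsf M$. Letting $\rho\downarrow\sqrt{2r/w}$ in Theorem 4.1 gives the upper bound on $\kappa^\star$.

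Every destabilizing objective used above satisfies the hypothesis of Lemma C.3, so it can be replaced by a $C^\infty$ objective in the same class. ∎

## E Network extension

Suppose the parameters consist of several matrices, each with at least two rows and two columns, perturbed by independent Gaussian products. Use the direct-sum Frobenius norm, and let $\delta_b$ and $\bar\delta_b$ be the parameters of block $b$.

**Corollary E.1 (The worst block determines the threshold).** *Theorem 3.1(i) holds for the joint mean field with $\delta=\max_b\delta_b$. The constants do not depend on the number of blocks.*

*Proof.* Apply Theorem 2.1 to each block conditionally on the others. The first two identities in (7) hold with a block-diagonal operator $\Xi$, and
$$
\mathbb E\|\Xi U\|^2=\sum_b\bar\delta_b^{\,2}\|U_b\|^2\le\max_b\bar\delta_b^{\,2}\,\|U\|^2.
$$
The arguments of Appendices B.3 and D.1 then apply unchanged.

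For the opposite bounds, place the single-matrix examples in the block with the largest $\delta_b$. In the instability example, add $-\frac\mu2\|W_b\|^2$ for each remaining block. The perturbations are independent and centered, so the mean field of a sum of blockwise objectives is the direct sum of their mean fields. The mismatch, the curl, and the positive eigenvalue are therefore preserved. ∎
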